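# Nearly Tight Bounds for Rooted Connectivity Beyond Quasi-Bipartite Instances of Directed Steiner Tree

Claude

*Autonomous unpublished manuscript*

## Abstract

An instance of $R$-connected Directed Steiner Tree (**$R$-DST**) consists of an $n$-node directed graph with edge costs, a root, and $k$ terminals. A solution must contain $R$ edge-disjoint paths from the root to each terminal. If no edge joins two Steiner nodes (the quasi-bipartite case), the cut relaxation has integrality gap $O(\log R\log k)$ [Chan et al., 2020]. For $R=1$, the gap stays logarithmic when such edges are allowed but no two of them are consecutive [Friggstad and Sun, 2024].

We show that on the latter class the right dependence on $R$ is essentially linear. We give a randomized $O(R\log R\log k)$-approximation relative to the cut relaxation, and we construct 4-layered instances with $O(R)$ nodes and integrality gap $\Omega(R/\log R)$. Using a PCP theorem of Minzer and Zheng, we also rule out an $R^{1-\epsilon}\cdot 2^{\log^{1-\epsilon}n}$-approximation on 4-layered instances, for every fixed $\epsilon\in(0,1)$, unless NP has randomized quasi-polynomial-time algorithms. All three bounds also hold for the node-disjoint version of the problem in quasi-bipartite graphs.

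More generally, suppose the Steiner nodes induce an acyclic graph whose paths have at most $d$ nodes, for a fixed $d$. Our algorithm is then an $O(R^{d-1}\log^2R\log k)$-approximation.

**Keywords and phrases** Steiner Tree, Rooted Connectivity, Integrality Gaps, Hardness of Approximation

## 1 Introduction

The fault-tolerant form of Directed Steiner Tree (**DST**) is defined as follows. The input is a directed multigraph $G=(V,E)$ on $n$ nodes with costs $c_e\ge0$, a root $r$, a set $X\subseteq V-\{r\}$ of $k$ terminals, and an integer $R\ge1$. We seek a cheapest $F\subseteq E$ that contains $R$ edge-disjoint $r$–$t$ paths for every $t\in X$. We call this problem **$R$-DST**. Nodes outside $X\cup\{r\}$ are **Steiner nodes**, and an edge between two of them is a **Steiner edge**.

The case $R=1$ is already difficult. It has an $O(k^\epsilon)$-approximation for each fixed $\epsilon>0$ [4], and a recent preprint gives conditional superpolylogarithmic hardness [23]. Grandoni and Laekhanukit [11] obtained a polylogarithmic ratio for $R=2$ in quasi-polynomial time. Much of the remaining work restricts how Steiner nodes may be joined.

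We say an instance has **Steiner depth** at most $d$ if every directed walk through Steiner nodes has at most $d$ nodes. Depth 1 is the **quasi-bipartite** case. Depth 2 means that no Steiner node has both an entering and a leaving Steiner edge. The logarithmic bound for quasi-bipartite **DST** has been extended to higher connectivity, and separately to depth 2. This paper determines what happens when both extensions are made together.

### 1.1 Linear Programming Relaxations and Previous Work

Write $\delta^{in}(S)$ for the set of edges entering $S\subseteq V$. By Menger's theorem, the following LP is a relaxation of **$R$-DST**.

$$
\begin{array}{lrcll}
\textbf{minimize}: & \sum_{e\in E}c_ex_e\\
\textbf{subject to}: & x(\delta^{in}(S))&\ge&R&\forall\,S\subseteq V-\{r\},\ S\cap X\neq\emptyset\\
&0\ \le\ x_e&\le&1&\forall\,e\in E
\end{array}\qquad(\textbf{Cut-LP})
$$

We denote its value by $OPT_{LP}$ and the integer optimum by $OPT$. Buying a minimum-cost flow for each terminal shows $OPT\le k\cdot OPT_{LP}$. For $R=1$, the gap can be $\Omega(\sqrt k)$ [22] and polynomial in $n$ [15]. Both examples have Steiner depth 3. So depth 2 is the last at which the gap of (**Cut-LP**) can be polylogarithmic in $k$.

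#### Special Cases

For $R=1$, Hibi and Fujito [12] gave an $O(\log k)$-approximation at every fixed depth. Friggstad, Könemann, and Shadravan [8] bounded the integrality gap by $O(\log k)$ at depth 1. Friggstad and Sun [9] did the same at depth 2, for the relaxation with added indegree constraints.

For general $R$, Chan, Laekhanukit, Wei, and Zhang [3] proved a gap of $O(\log R\log k)$ at depth 1. Nutov [19] extended this to more general supermodular requirements. As noted in [9], that extension does not cover depth 2.

#### Layered Graphs

An instance is **$L$-layered** if its nodes are split into $L$ layers, the first being $\{r\}$ and the last being $X$, and every edge goes from one layer to the next. Its Steiner depth is at most $L-2$. For $R=1$, lifted and path-based relaxations have gap $O(L\log k)$ on these instances [21, 7, 20].

Laekhanukit [14] used path variables to handle higher connectivity. On $(d+2)$-layered instances with fixed $d$, his ratio is $O(R^d\log n)$, which is $O(R^2\log n)$ for four layers. His algorithm needs entire root-to-terminal paths to be short. Bounded Steiner depth is a weaker condition than bounded layering, since a path may visit any number of terminals.

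#### Hardness for Higher Connectivity

Cheriyan, Laekhanukit, Naves, and Vetta [5] reduced Label Cover to **$R$-DST**. Liao, Chen, Laekhanukit, and Zhang [16] gave further bounds, including $\Omega(k/\log k)$. These reductions use longer Steiner paths. We know of no earlier result that excludes a polylogarithmic approximation at depth 2.

### 1.2 Our Results

Inside $O(\cdot)$, logarithms are taken to be at least 1. Our algorithms run in expected polynomial time and always return feasible solutions.

▶ **Theorem 1.** *For instances of Steiner depth at most 2, a randomized algorithm finds a solution of expected cost $O(R\log R\log k)\cdot OPT_{LP}$.*

For $R=1$ this recovers the theorem of [9], without indegree constraints. The next two results show that the factor $R$ is essentially unavoidable.

▶ **Theorem 2.** *For every sufficiently large $R$, there is a 4-layered instance with $O(R)$ nodes on which* (**Cut-LP**) *has integrality gap $\Omega(R/\log R)$.*

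▶ **Theorem 3.** *Fix $\epsilon\in(0,1)$. Unless $\mathbf{NP}\subseteq\mathbf{BPTIME}(2^{\operatorname{polylog}n})$, no randomized quasi-polynomial-time algorithm approximates **$R$-DST** on 4-layered instances within $R^{1-\epsilon}\cdot2^{\log^{1-\epsilon}n}$. Here $R$ is part of the input.*

Thus one layer of Steiner edges raises the dependence on $R$ from logarithmic to nearly linear. The gap in Theorem 2 is also $\Omega(n/\log n)$, within a logarithmic factor of the largest gap any instance can have. Along the way we show that all of directed survivable network design reduces to 4-layered **$R$-DST** (Corollary 17).

The algorithm works at every fixed depth. Beyond depth 2 we compare it with $OPT$, as the examples of [22, 15] require.

▶ **Theorem 4.** *Fix $d\ge3$. For instances of Steiner depth at most $d$, a randomized algorithm finds a solution of expected cost $O(R^{d-1}\log^2R\log k)\cdot OPT$. The hidden constant depends on $d$.*

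For fixed $R$ and $d$ this ratio is $O(\log k)$, which matches the hardness of Set Cover [6] up to a constant. We do not claim that the exponent $d-1$ is optimal for $d\ge3$.

Finally, consider the **node-disjoint version**, in which the $R$ paths to a terminal may share no internal node. Its cut relaxation is (**Cut-LP**) after the usual node splitting.

▶ **Theorem 5.** *The bounds of Theorems 1, 2, and 3 hold for the node-disjoint version on quasi-bipartite instances, the last under the same complexity assumption.*

In particular, under that assumption the polylogarithmic guarantee of [3, 19] has no analogue for node connectivity.

Our algorithm raises connectivity one unit at a time, using cores and halos as in [3, 19]. The new difficulty is that an augmenting path can traverse purchased edges backwards. Even at depth 2 it may then contain a long sequence of Steiner edges that other terminals also need.

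We cut each augmenting path at a small set of nodes called ports. Every piece has a short prefix, which we sample jointly for all terminals. The remaining edges of the piece are wanted by few cores. One round of sampling crosses any fixed partition of the ports with constant probability. At depth 2 there are fewer than $R$ ports, so $O(R)$ rounds cross all partitions. The sampling is the tree rounding of Garg, Konjevod, and Ravi [10], applied to path variables as in [14]. The cost analysis uses the majority rule that defines special nodes in [9].

The lower bounds turn the same difficulty into a construction. With backward edges, a terminal can test a read-once monotone formula with nearly $R$ leaves. We build such formulas from the PCP of Minzer and Zheng [18], and then enlarge them by substitution.

## 2 Preliminaries

We assume the instance is feasible, so $R\le|E|$. We write $c(x)=\sum_ec_ex_e$ and $\delta^{in}_F(S)=F\cap\delta^{in}(S)$. A set $F\subseteq E$ is **$\ell$-connected** if it contains $\ell$ edge-disjoint $r$–$t$ paths for every terminal $t$.

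The three lemmas of this section are standard. Their proofs are in the appendices. The first goes back to Lovász [17] and is also used in [14].

▶ **Lemma 6.** *In an inclusion-minimal $\ell$-connected edge set, every node has indegree at most $\ell$.*

### 2.1 Cores and Residual Graphs for Partial Solutions

Let $F$ be the set of edges bought so far. Let $\ell<R$ be the largest integer for which $F$ is $\ell$-connected. A set $S\subseteq V-\{r\}$ is **tight** if it contains a terminal and $|\delta_F^{in}(S)|=\ell$. A **core** is an inclusion-minimal tight set. The **halo** $H_C$ of a core $C$ is the union of all tight sets that contain $C$ and no other core.

▶ **Lemma 7.** *Every halo is tight, and halos of distinct cores have no terminal in common. Cores and halos can be computed in polynomial time.*

Fix a minimal $\ell$-connected set $F_0\subseteq F$. For each core $C$, choose a terminal $t_C\in C$ and edge-disjoint simple $r$–$t_C$ paths $Q_1,\dots,Q_\ell$ in $F_0$. We suppress the dependence of these paths on $C$. Counting entering edges gives the following fact.

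> $(\ast)$ If $S$ is tight and contains $t_C$, then each $Q_j$ enters $S$ once and never leaves it. Together these paths use every edge of $\delta_F^{in}(S)$.

The **residual graph** $G_C$ has node set $H_C\cup\{r_C\}$, where $r_C$ is a new node. It has two kinds of edges.

- Each edge of $G$ that has its head in $H_C$ and lies on no $Q_j$ is a **forward edge**. It keeps its name and cost. If its tail is outside $H_C$, the tail is replaced by $r_C$.
- Each edge of some $Q_j$ with both ends in $H_C$ is reversed, giving a **backward edge** of cost 0.

A set $J\subseteq E$ **covers** $C$ if $G_C$ has an $r_C$–$t_C$ path whose forward edges all lie in $J$.

### 2.2 Tracking Progress

We measure progress by the number of cores. One pass through the loop of Algorithm 1 is a **phase**.

**Algorithm 1** $R$-DST Rounding.

```
F ← ∅
while F is not R-connected do
    Compute ℓ, the cores, and their residual graphs.
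    Sample J ⊆ E by Steps 1–3 of Section 3.
    F ← F ∪ J
return F
```

▶ **Lemma 8.** *Suppose that, for every $F$, a phase covers each core with probability at least $1/2$ and has expected cost at most $\beta/(R-\ell)$. Then Algorithm 1 has $O(R\log k)$ phases in expectation, and its expected cost is $O(\beta\log R\log k)$.*

## 3 The Rounding Algorithm

We now describe one phase on an instance of Steiner depth at most $d$, where $d$ is fixed.

#### Step 1 – Choosing the ports

An **entry node** of a core $C$ is the head of an edge in $\delta^{in}_F(H_C)$. There are at most $\ell$ of them. A Steiner node $v\in H_C$ is a **port** of $C$ if both of the following hold:

- some Steiner edge of $G$ leaves $v$;
- some $Q_j$ has a subpath, consisting only of Steiner nodes, from an entry node to $v$.

The subpath may be a single node. So by $(\ast)$, an entry node with a leaving Steiner edge is always a port.

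Let $\Pi_C$ be the set of ports. Call $U\subseteq\Pi_C$ **closed** if, whenever it contains a port on some $Q_j$, it contains all earlier ports on that $Q_j$. Define

$$\Lambda=\max_C\ \min\{|\Pi_C|,\ \ell\ln(|\Pi_C|+1)\}.$$

▶ **Lemma 9.** *Each core has at most $e^\Lambda$ closed sets. Moreover $|\Pi_C|\le d\ell^2$, and $|\Pi_C|\le\ell$ if $d\le2$.*

**Proof.** Every port lies on some $Q_j$. Hence a closed set is determined by how many ports it contains on each of the $\ell$ paths. This bounds the number of closed sets by $(|\Pi_C|+1)^\ell$, and $2^{|\Pi_C|}$ is a trivial bound.

Each pair of an entry node and a path $Q_j$ gives at most $d$ ports. If $d\le2$, no Steiner edge enters a port, so every port is itself an entry node. ◀

#### Step 2 – Solving an LP over segments

A **stem** is a directed path of $G$, viewed as a sequence of edges, in which every edge has a Steiner node as its head. We allow the empty stem $\emptyset$. A stem has at most $d$ edges. For a nonempty stem $P$, let $e(P)$ be its last edge and let $P^-$ be $P$ without that edge.

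A **segment** of $C$ is a triple $\sigma=(u,P,v)$ with the following properties:

- $u\in\Pi_C\cup\{r_C\}$ and $v\in\Pi_C\cup\{t_C\}$;
- $P$ is a stem that forms a path of forward edges in $G_C$ starting at $u$;
- $v$ is reachable in $G_C$ from the end of $P$, which is $u$ when $P=\emptyset$.

Fix a cheapest path in $G_C$ from the end of $P$ to $v$. We call it the **completion** of $\sigma$ and denote its cost by $\kappa_\sigma$. The segment **crosses** $U\subseteq\Pi_C$ if $u\in U\cup\{r_C\}$ and $v\notin U$. Segments of different cores are regarded as distinct.

We compute an optimal solution to the following LP.

$$
\begin{array}{lll}
\textbf{minimize}: & \displaystyle\sum_{P\ne\emptyset}c_{e(P)}\,y_P+\sum_\sigma\kappa_\sigma f_\sigma&\qquad(\textbf{Seg-LP})\\[3mm]
\textbf{subject to}: & \displaystyle\sum_{\sigma\text{ of }C\text{ crossing }U}f_\sigma\ge1&\forall\,C,\ U\subseteq\Pi_C\qquad(1)\\[3mm]
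&\displaystyle\sum_{\sigma\text{ of }C\text{ whose stem begins with }P}f_\sigma\le y_P&\forall\,C,\ P\ne\emptyset\qquad\quad(2)\\[3mm]
&y_\emptyset=1,\quad0\le y_P\le y_{P^-},\quad0\le f_\sigma\le1
\end{array}
$$

For fixed $d$ there are polynomially many variables. Constraints (1) are separated by a minimum cut computation on the node set $\Pi_C\cup\{r_C,t_C\}$. So the LP can be solved in polynomial time.

#### Step 3 – Sampling the edges

Let $N=\lceil(d+2)(\Lambda+1)\rceil$. Starting from $J=\emptyset$, perform $N$ independent rounds of the following experiment.

1. Mark the empty stem. In order of increasing length, if $P^-$ is marked, mark $P$ independently with probability $y_P/y_{P^-}$. Add $e(P)$ to $J$ for each marked $P\neq\emptyset$.
2. For each segment $\sigma$ whose stem $P$ is marked, **select** $\sigma$ independently with probability $f_\sigma/y_P$. If it is selected, add the forward edges of its completion to $J$.

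In one round, $P$ is marked with probability $y_P$ and $\sigma$ is selected with probability $f_\sigma$. Hence $\mathbf E[c(J)]$ is at most $N$ times the value of (**Seg-LP**).

### 3.1 Analysis of the Cost of the Segments

Fix any feasible solution $x$ to (**Cut-LP**), and put $z=x/(R-\ell)$. We will turn $x$ into a solution to (**Seg-LP**). The algorithm itself never needs to know $x$.

Let $\Gamma$ be the set of Steiner edges that lie in $F_0$ or in the support of $x$. Let $M\ge1$ be such that each edge of positive cost is the last edge of at most $M$ paths in $\Gamma$. At depth 2 we may take $M=1$.

▶ **Lemma 10.** *For each core $C$ there is a random simple $r_C$–$t_C$ path $W_C$ in $G_C$ that uses each forward edge $e$ with probability at most $z_e$.*

**Proof.** Give the forward edges capacities $z$, and give the backward edges infinite capacity. Consider a set $S\subseteq H_C$ that contains $t_C$ and is entered by no backward edge. By $(\ast)$ no $Q_j$ leaves $H_C$, so no $Q_j$ leaves $S$. Thus exactly $\ell$ edges of these paths enter $S$.

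All other edges of $\delta^{in}(S)$ are forward edges. Since $x\le1$, their total $x$-value is at least $R-\ell$. So every $r_C$–$t_C$ cut has capacity at least 1. Decompose a unit flow into paths. ◀

For a Steiner node $a$, let $I(a)$ be the set of edges from $X\cup\{r\}$ to $a$, and let $Z_a=z(I(a))$. We say that $C$ **owns** $a$ if at least one of the following holds:

- **(i)** the edges of $I(a)$ with tails in $H_C$ have total $z$-value greater than $Z_a/2$;
- **(ii)** $F\cap I(a)$ is nonempty and all its tails lie in $H_C$.

Rule (i) is the majority rule of [9]. Rule (ii) will handle backward edges.

▷ **Claim 11.** Each Steiner node has at most two owners.

**Proof.** The halos avoid $r$ and are disjoint on terminals. So each rule holds for at most one core. ◁

**Rerouting.** Call a Steiner node $a$ on a path in $G_C$ **exposed** if

- $a$ is not a port of $C$ and is not owned by $C$, and
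- the path enters $a$ by a forward edge of $I(a)$ and leaves it by a forward Steiner edge.

If $W_C$ has no exposed node, let $W'_C=W_C$. Otherwise let $a$ be its last exposed node. Form $W'_C$ by replacing the part of $W_C$ before $a$ with one edge of $I(a)$ whose tail is outside $H_C$. This edge is drawn with probability proportional to $z$.

This step is well defined. The node $a$ has a leaving Steiner edge but is not a port, so it is not an entry node. Hence all candidate edges are forward edges leaving $r_C$. Since rule (i) fails, their total $z$-value is at least $Z_a/2>0$. In particular, a candidate $e$ is drawn with probability at most $2z_e/Z_a$.

The path $W'_C$ is simple. Apart from a redrawn first edge, all its edges belong to $W_C$. Only its second node can be exposed.

**The LP solution.** Cut $W'_C$ at its ports into **pieces**. The stem of a piece is its longest prefix of forward edges with Steiner heads. The rest of the piece is its **remainder**. The two ends of a piece and its stem form a segment, whose completion costs no more than the remainder.

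Let $f_\sigma$ be the probability that $\sigma$ arises from a piece. For $P\ne\emptyset$, let $p_C(P)$ be the probability that some piece of $W'_C$ has a stem beginning with $P$. At most one piece can have this property, so $p_C(P)$ equals the left side of (2). Set $y_P=\max_Cp_C(P)$ and $y_\emptyset=1$.

Constraints (2) and the bounds on the variables hold by construction. Constraints (1) hold because, for each $U$, some piece of $W'_C$ crosses $U$.

▶ **Lemma 12.** $\sum_{P\neq\emptyset}c_{e(P)}y_P\le5M\cdot c(z)$.

**Proof.** A nonempty stem has one of three forms.

**Case (a): a single edge $e\in I(a)$.** Ports are Steiner nodes, so $e$ can begin a piece only as the first edge of $W_C'$. Either $e$ lies on $W_C$, or $W_C$ enters $a$ through $I(a)$ and $e$ is then drawn. So $y_P\le z_e+Z_a\cdot2z_e/Z_a=3z_e$.

**Case (b): a path $P$ of Steiner edges.** All its edges must lie on $W_C$. So $y_P\le z_{e(P)}$, and $y_P=0$ unless $P$ lies in $\Gamma$.

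**Case (c): an edge $e'\in I(a)$ followed by a nonempty path $P$ of Steiner edges.** Again the value is 0 unless $P$ lies in $\Gamma$ and $Z_a>0$. Fix such a $P$.

Suppose $C$ does not own $a$ and some stem of $W'_C$ begins with $e'P$. Then $a$ is interior to a piece, so it is not a port. Thus $a$ is exposed and $e'$ was drawn in the rerouting. This gives $p_C(e'P)\le z_{e(P)}\cdot2z_{e'}/Z_a$.

Now suppose $C$ owns $a$. The events for different $e'$ are disjoint, and each implies that $e(P)$ lies on $W_C$. So $\sum_{e'}p_C(e'P)\le z_{e(P)}$. By Claim 11,

$$\sum_{e'\in I(a)}y_{e'P}\le\sum_{e'\in I(a)}z_{e(P)}\frac{2z_{e'}}{Z_a}+2z_{e(P)}=4z_{e(P)}.$$

In total, the stems ending with a positive-cost edge $e$ have $y$-value at most $5Mz_e$ if $e$ is a Steiner edge, and at most $3z_e$ otherwise. ◀

The next lemma is the reason for our choice of ports.

▶ **Lemma 13.** *An edge $e$ of positive cost can occur as a forward edge of a remainder for at most $2M$ cores.*

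**Proof.** Suppose $e$ occurs in a remainder for $C$.

First assume $e$ is not a Steiner edge. If its head is a terminal, that terminal lies in $H_C$ and determines $C$. If its head is a Steiner node, then its tail lies in $H_C$, since otherwise $e$ would begin the first stem. The tail is then a terminal and determines $C$.

Now assume $e$ is a Steiner edge. Within its piece, take the maximal run of consecutive forward Steiner edges that ends with $e$. This run lies in $\Gamma$. Let $a$ be its first node. Since $e$ is not in the stem, the run does not start the piece. So $a$ is interior to the piece and is not a port. The preceding edge is either a forward edge of $I(a)$ or a backward edge.

**Case: a forward edge of $I(a)$.** If $C$ did not own $a$, then $a$ would be exposed. It would be the second node of $W_C'$, which would put $e$ in the first stem. So $C$ owns $a$.

**Case: a backward edge.** Then $a$ lies on some $Q_j$. Let $a_0,\dots,a$ be the maximal subpath of $Q_j$ that ends at $a$ and consists of Steiner nodes. It contains no entry node, since otherwise $a$ would be a port. Walking backwards from $a\in H_C$, we see that the whole subpath lies in $H_C$.

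By maximality, $Q_j$ enters $a_0$ by an edge of $F\cap I(a_0)$. Since $a_0$ is not an entry node, all edges of $F$ entering it have tails in $H_C$. So $C$ owns $a_0$ by rule (ii). The subpath lies in $F_0$. Followed by the run, it forms a walk in $\Gamma$, and this walk is a path because $\Gamma$ is acyclic.

In both cases, $C$ owns the first node of a path in $\Gamma$ ending with $e$. There are at most $M$ such paths, and Claim 11 finishes the proof. ◀

▶ **Theorem 14.** *The expected cost of a phase is at most $7NM\cdot c(x)/(R-\ell)$.*

**Proof.** A redrawn edge always lies in a stem, so all remainder edges belong to $W_C$. Lemmas 10 and 13 give $\sum_\sigma\kappa_\sigma f_\sigma\le2M\cdot c(z)$. Together with Lemma 12, this bounds the value of (**Seg-LP**) by $7M\cdot c(z)$. ◀

### 3.2 Success Probability

We return to the optimal solution $(y,f)$ used by the algorithm. The first part of the next proof is a second-moment analysis of tree rounding in the manner of [21].

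▶ **Theorem 15.** *Each core is covered by $J$ with probability at least $1/2$.*

**Proof.** Fix a core $C$ and a set $U\subseteq\Pi_C$. Let $Y$ count the segments of $C$ that cross $U$ and are selected in one given round. By (1), $\mu:=\mathbf E[Y]\ge1$.

Two distinct segments $\sigma,\sigma'$ in the support of $f$ are both selected with probability $f_\sigma f_{\sigma'}/y_P$, where $P$ is the longest common prefix of their stems. Fix $\sigma$, and sum $f_{\sigma'}/y_P$ over the other segments of $C$ that cross $U$. Those with $P=\emptyset$ contribute at most $\mu$. By (2), each of the at most $d$ nonempty prefixes contributes at most 1. Hence $\mathbf E[Y^2]\le\mu(1+\mu+d)$, and

$$\mathbf{Pr}[Y\ge1]\ge\frac{\mu^2}{\mathbf E[Y^2]}\ge\frac1{d+2}.$$

By Lemma 9, the probability that some closed set is crossed by no selected segment in any of the $N$ rounds is at most $e^{\Lambda}e^{-N/(d+2)}\le1/e$.

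Suppose every closed set is crossed. Let $U$ be the set of ports reachable from $r_C$ using backward edges and forward edges of $J$. The backward edges make $U$ closed, so some selected segment crosses it. That segment starts at a reachable node, and its stem and completion were bought. Its end is therefore reachable but not in $U$, so it is $t_C$. ◀

**Proof of Theorem 1.** Let $x$ be optimal for (**Cut-LP**). At depth 2 we have $M=1$, and $N=O(R)$ by Lemma 9. By Theorems 14 and 15, Lemma 8 applies with $\beta=O(R)\cdot OPT_{LP}$. ◀

**Proof of Theorem 4.** Let $x$ be the incidence vector of an inclusion-minimal optimal solution. By Lemma 6, all indegrees in $\Gamma$ are at most $2R$. A path in $\Gamma$ has at most $d-1$ edges, so we may take

$$M=\sum_{j=0}^{d-2}(2R)^j=O(R^{d-2}).$$

Lemma 9 gives $N=O(R\log R)$. Apply Lemma 8 with $\beta=O(R^{d-1}\log R)\cdot OPT$. ◀

## 4 Lower Bounds

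### 4.1 Encoding Paths in Four Layers

Both lower bounds pass through the following **linkage problem**, a relative of bulk-robust network design [1]. We are given a simple directed graph on a node set $U$, with arc costs, and $q$ scenarios. Scenario $i$ consists of a set $U_i\subseteq U$ and disjoint sets $S_i,T_i\subseteq U_i$ of equal size. The bought arcs must contain, for every $i$, $|S_i|$ node-disjoint paths from $S_i$ to $T_i$ inside $U_i$.

Let $\partial_i$ be the set of nodes outside $U_i$ that have an arc into $U_i$. The **width** of the instance is $\max_i(|U_i|+|\partial_i|)$.

The next reduction combines the classical correspondence between paths and matchings with padding edges in the style of [5].

▶ **Lemma 16.** *A linkage instance of width at most $R$ can be converted into a 4-layered **$R$-DST** instance with $1+3|U|+2R+q$ nodes, so that solutions translate in both directions at equal cost.*

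*Moreover, suppose a vector $x$ of arc values in $[0,1]$ dominates, for each scenario, a convex combination of path systems serving that scenario. Then $OPT_{LP}\le c(x)$.*

**Proof.** For each $u\in U$, put a node $a_u$ in layer 2 and nodes $b_u,b'_u$ in layer 3. Add free edges $(r,a_u)$, $(a_u,b_u)$, and $(a_u,b_u')$. Each arc $(u,v)$ becomes an edge $(a_u,b_v)$ of the same cost. Also add $R$ spare free paths from $r$ to layer 3, each on two new nodes.

Scenario $i$ gets a terminal $t_i$. It has free edges from

- $b_v$ for each $v\in U_i-S_i$,
- $b'_u$ for each $u\in\partial_i\cup T_i$, and
- the ends of $R-|U_i|-|\partial_i|$ spare paths.

We may assume that all free edges are bought. The terminal $t_i$ has indegree exactly $R$, and each node of layer 2 has indegree 1. So $t_i$ is served if and only if the bought edges match all its in-neighbours to distinct nodes of layer 2.

In such a matching, $b'_u$ must take $a_u$ for each $u\in\partial_i\cup T_i$. What remains is a bijection $\pi:U_i-T_i\to U_i-S_i$ such that, for each $u$, either $\pi(u)=u$ or the arc $(u,\pi(u))$ is bought.

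Given $\pi$, iterate it from the nodes of $S_i$. These nodes have no preimage and $\pi$ is injective, so we obtain node-disjoint paths ending in $T_i$. Conversely, given the paths, let $\pi$ be the successor map on them and the identity elsewhere.

For the last claim, extend $x$ by giving value 1 to all added edges. For each $i$, the result dominates a convex combination of $r$–$t_i$ flows of value $R$. So it is feasible for (**Cut-LP**). ◀

In directed survivable network design, each of several given ordered pairs of nodes requires a given number of edge-disjoint paths.

▶ **Corollary 17.** *Directed survivable network design has a polynomial-time, cost-preserving reduction to 4-layered **$R$-DST**.*

**Proof.** Represent each edge $e$ by an arc $(e^-,e^+)$ of the same cost. Add a free arc $(e^+,f^-)$ whenever the head of $e$ is the tail of $f$.

For a pair $(s,t)$ with requirement $\rho$, create $\rho$ sources and $\rho$ sinks. Each source has free arcs to $e^-$ for all $e$ leaving $s$. Each sink has free arcs from $e^+$ for all $e$ entering $t$. The pair's scenario consists of these sources and sinks and all nodes $e^\pm$. Apply Lemma 16 with $R=|U|$. ◀

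### 4.2 The Integrality Gap

**Proof of Theorem 2.** We use constant-degree expanders. There is a constant $D$ such that, for every perfect square $m$, there are permutations $\pi_1,\dots,\pi_D$ of $[m]$ whose average permutation matrix $B$ satisfies

$$\Big\|B-\tfrac1m\mathbf 1\mathbf 1^{\mathsf T}\Big\|\le\tfrac14$$

in spectral norm. A fixed power of the Margulis–Gabber–Galil graph has this property [13, Section 8].

Let $h=4\lceil\log_2(2m)\rceil$. We build a linkage instance as follows.

- For $i\in[h]$ and $v\in[m]$, create an arc $(u_{i,v},u'_{i,v})$ of cost 1. All other arcs are free.
- For $i<h$, $v\in[m]$, and $j\in[D]$, create a switch node $w_{i,v,j}$ with an arc from $u'_{i,v}$ and an arc to $u_{i+1,\pi_j(v)}$.
- Create a source with arcs to all $u_{1,v}$, and a sink with arcs from all $u'_{h,v}$.

A word $\omega\in[D]^{h-1}$ defines a scenario. It asks for a source–sink path that avoids all switches $w_{i,v,j}$ with $j\ne\omega_i$. There are exactly $m$ such paths, and they are internally disjoint. So putting $1/m$ on every arc serves all scenarios fractionally, at cost $h$.

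Now let $J$ be a set of fewer than $mh/8$ unit-cost arcs. Let $P_i$ be the diagonal 0/1 matrix that indicates the arcs of $J$ at level $i$, and let $\mu_i=\operatorname{tr}(P_i)/m$. Then $\sum_i\mu_i<h/8$. So at least $h/4$ of the $h/2$ pairs $(2i-1,2i)$ satisfy $\mu_{2i-1}+\mu_{2i}\le1/2$. For each of these pairs,

$$\|P_{2i-1}BP_{2i}\|\le\sqrt{\mu_{2i-1}\mu_{2i}}+\tfrac14\le\tfrac12.$$

For a uniformly random word, the expected number of its paths whose unit-cost arcs all lie in $J$ is therefore

$$\mathbf 1^{\mathsf T}P_1BP_2B\cdots BP_h\mathbf 1\le m\,2^{-h/4}\le\tfrac12.$$

Draw $q=mh+1$ independent words. A fixed $J$ as above serves them all with probability at most $2^{-q}$, and there are at most $2^{mh}$ sets $J$. So for some choice of the words, every solution costs at least $mh/8$.

The linkage instance has at most $(D+2)mh+2$ nodes. Let $m$ be the largest perfect square for which this quantity is at most $R$, so $m=\Theta(R/\log R)$. Lemma 16 gives an instance with $O(R)$ nodes and gap at least $m/8$. ◀

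### 4.3 Hardness of Approximation

An $s$-CSP is a list of constraints, each on $s$ distinct variables over a common alphabet. Its value is the largest fraction of constraints that one assignment satisfies. We use the following result as a black box.

▶ **Theorem 18** (Minzer and Zheng [18, Theorem 1.4]). *For every arity $s$, all $\epsilon',\delta>0$, and sufficiently large alphabet size $A$, it is NP-hard to distinguish $s$-CSPs of value at least $1-\delta$ from those of value at most $A^{-(1-\epsilon')(s-1)}$.*

A **formula system** consists of a set of elements with costs $w\ge0$ and a list of AND/OR formulas over these elements. Each formula is read-once, meaning that no element appears in it twice. The **size** of the system is the largest number of leaves in one formula.

For a set $S$ of elements, let $\operatorname{sat}(S)$ be the fraction of formulas that hold when exactly the elements of $S$ are true. The system is

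- **complete** if $\operatorname{sat}(S)=1$ for some $S$ with $w(S)\le1$;
- **$g$-sound** if $\operatorname{sat}(S)\le w(S)/g$ for every $S$.

Soundness constrains even those sets that satisfy very few formulas. This is what allows gaps to multiply in Lemma 20.

▶ **Lemma 19.** *For every $\eta\in(0,1)$ there are constants $W\ge2$ and $g\ge W^{1-\eta}$ such that it is NP-hard to distinguish complete systems from $g$-sound systems, among systems of size at most $W$.*

**Proof.** Fix an integer $s\ge4/\eta$. Apply Theorem 18 with $\epsilon'=1/s^2$, $\delta=1/4$, and a large constant $A$. In the NO case the value is at most $\theta:=A^{-(s-1-1/s)}$.

A **pattern** of a constraint is a satisfying assignment to its variables. In the NO case, a uniformly random assignment shows that the average number of patterns per constraint is at most $A^s\theta=A^{1+1/s}$. If the input violates this bound, we output a trivial complete system.

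Otherwise let $m=\lceil4A^{1+1/s}\rceil$. Replace every constraint that has more than $m$ patterns by an unsatisfiable one. This affects at most a quarter of the constraints. The value is now at least $1/2$ in the YES case and at most $\theta$ in the NO case.

**A first system.** Put $h=\lceil\log_2A\rceil$ and $K=hms$. Let $s\mu(v)$ be the fraction of constraints that contain the variable $v$, so $\sum_v\mu(v)=1$. For each variable $v$, label $a$, and $j\in[K]$, create an element $(v,a,j)$ of cost $\mu(v)/K$.

Let $\Omega$ be the set of all choices of a sequence of $h$ constraints together with a permutation $\pi$ of $[K]$. Each $\omega\in\Omega$ gets a private **skip element** of cost $A/|\Omega|$, and one formula. The formula is the OR of the skip element and of one term for each pattern of each of the $h$ constraints.

The term for a pattern is an AND of $s$ leaves, one for each of its pairs $(v,a)$. Number the leaves of all terms in a fixed order. There are at most $K$ of them. If leaf $j$ corresponds to $(v,a)$, it holds the element $(v,a,\pi(j))$. The formula is thus read-once and has at most $K+1$ leaves.

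In the YES case, buy all copies of the labels of an optimal assignment, at cost 1. At most a $2^{-h}\le1/A$ fraction of the formulas remain false. Their skip elements cost at most 1 in total. So all formulas can be satisfied at cost at most 2.

In the NO case, fix a set $S$ of cost $z$. Let $f(v,a)$ be the fraction of the copies of $(v,a)$ that lie in $S$, and let $f(v)=\sum_af(v,a)$. Then $\sum_v\mu(v)f(v)\le z$. A true formula has a leaf in $S$, so counting such leaves gives

$$\operatorname{sat}(S)\le\frac zA+hm\sum_vs\mu(v)f(v)\le(K+1)z.\tag{3}$$

For a second bound, put $L=A^{1-3/s}$ and call $v$ **heavy** if $f(v)>L$. A random constraint contains a heavy variable with probability at most $sz/L$.

There is a random assignment, independent across variables, that gives each non-heavy $v$ each label $a$ with probability at least $f(v,a)/L$. Its expected value is at most $\theta$. Hence, over a random constraint,

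$$\mathbf E\Big[\mathbf 1[\text{no variable is heavy}]\cdot\sum_{\text{patterns}}\ \prod_{(v,a)\text{ in the pattern}}f(v,a)\Big]\le L^s\theta\le\frac1A.$$

Since $K\ge2s$, a fixed term is true with probability at most $2^s\prod f(v,a)$ over the choice of $\pi$. A union bound gives

$$\operatorname{sat}(S)\le\frac zA+h\Big(\frac{sz}L+\frac{2^s}A\Big).$$

Put $\gamma=L/(8hs)$. For large $A$ we conclude that

$$\operatorname{sat}(S)\le\tfrac12\quad\text{whenever }z\le\gamma.\tag{4}$$

**The final system.** Take $p=1+\lceil\log_2((K+1)\gamma)\rceil$ disjoint copies of the first system. The new formulas are all ANDs of one formula from each copy. In the YES case they can all be satisfied at cost at most $2p$.

In the NO case, consider a set $S$ of cost $z\le\gamma$. Apply (3) to one copy and (4) to the others. This gives

$$\operatorname{sat}(S)\le2^{-(p-1)}(K+1)z\le z/\gamma.$$

For $z>\gamma$ the bound $\operatorname{sat}(S)\le z/\gamma$ is trivial.

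Now divide all costs by $2p$. The system is complete in the YES case and $g$-sound in the NO case, and has size at most $W$, where

$$g=\frac{\gamma}{2p}=\Omega\Big(\frac{A^{1-3/s}}{\log^2A}\Big),\qquad W=p(K+1)=O\big(A^{1+1/s}\log^2A\big).$$

The hidden constants depend only on $s$. Since $(s-3)/(s+1)>1-\eta$, we have $g\ge W^{1-\eta}$ for large $A$. ◀

Next we amplify the gap by substitution, as is done for Minimum Monotone Satisfying Assignment [2]. Let $\Phi$ and $\Psi$ be formula systems. Their **product** has an element $(e,e')$ of cost $w(e)w(e')$ for each element $e$ of $\Phi$ and $e'$ of $\Psi$.

The product has one formula for each pair $(\phi,\psi)\in\Phi\times\Psi$. It is obtained from $\phi$ by replacing every leaf $e$ with a copy of $\psi$ on the elements $(e,\cdot)$. These formulas are read-once, and sizes multiply.

▶ **Lemma 20.** *A product of complete systems is complete. The product of a $g$-sound system and a $g'$-sound system is $gg'$-sound.*

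**Proof.** For completeness, take the Cartesian product of the two solutions.

For soundness, fix $S$. Let $S_e=\{e':(e,e')\in S\}$ and $S^\psi=\{e:S_e\text{ satisfies }\psi\}$. Then

$$\operatorname{sat}(S)=\mathbf E_\psi\big[\operatorname{sat}_\Phi(S^\psi)\big]\le\frac{\mathbf E_\psi[w(S^\psi)]}g=\frac1g\sum_ew(e)\operatorname{sat}_\Psi(S_e)\le\frac{w(S)}{gg'}.\qquad◀$$

▶ **Lemma 21.** *Satisfying all $q\ge2$ formulas of a system of size $W$ at minimum cost reduces, in polynomial time and preserving cost, to a linkage instance of width $O(W\log q)$.*

**Proof.** Let $b=\lceil\log_2q\rceil$. For each element $e$, create an arc $(e^-,e^+)$ of cost $w(e)$. Make $e^-$ the root of a complete binary tree of depth $b$, with free arcs directed towards the root. (Trees are also used in [16] to keep the connectivity requirement small.)

Represent formula $i$ by a directed series-parallel network on at most $W+1$ new nodes, using series composition for AND and parallel composition for OR. Its edges are labelled by distinct elements. Replace each edge $(u,v)$ labelled $e$ by two free arcs. One goes from $u$ to the $i$-th leaf of the tree of $e$, and the other goes from $e^+$ to $v$.

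Let $U_i$ contain the nodes of this network. For each element $e$ of the formula, also include $e^+$ and the tree path from the $i$-th leaf to $e^-$. Scenario $i$ asks for one path from the network's source to its sink.

The graph induced by $U_i$ is a subdivision of the network. So the scenario is served exactly when the bought elements satisfy the formula. The set $\partial_i$ consists of the siblings of the nodes on the tree paths. The width is therefore at most $W+1+W(2b+2)$. ◀

**Proof of Theorem 3.** Apply Lemma 19 with $\eta=\epsilon/2$. Let $n_0$ be a polynomial upper bound on the input length and on the numbers of elements and formulas. Take the product of $\tau=\lceil\log_2n_0\rceil^{\lceil1/\epsilon\rceil}$ copies of the system, and apply Lemmas 21 and 16.

In quasi-polynomial time we obtain a 4-layered instance with

$$R=O(W^\tau\,\tau\log n_0),\qquad\log n=O(\tau\log n_0)=O(\tau^{1+\epsilon}).$$

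By Lemma 20, its optimum is at most 1 in the YES case. In the NO case it is at least $g^\tau\ge W^{(1-\epsilon/2)\tau}$. Since $\log^{1-\epsilon}n=O(\tau^{1-\epsilon^2})$,

$$R^{1-\epsilon}\cdot2^{\log^{1-\epsilon}n}\le W^{(1-\epsilon)\tau}\cdot2^{o(\tau)}=o(g^\tau).$$

An algorithm with the stated ratio would therefore distinguish the two cases in randomized quasi-polynomial time. ◀

## 5 Node-Disjoint Paths in Quasi-Bipartite Instances

**Proof of Theorem 5.** We begin with the algorithm. Split each node $v\ne r$ into a free edge $(v^-,v^+)$. Replace each edge $(u,v)$ by $(u^+,v^-)$, where $r^+=r$, and discard edges entering $r$. The new terminals are the nodes $t^-$ for $t\in X$. Edge-disjoint paths in the new graph correspond to internally node-disjoint paths in the old one.

The old graph is quasi-bipartite. So every Steiner edge of the new graph has the form $(t^+,v^-)$ or $(v^-,v^+)$, where $t\in X$ and $v$ is an old Steiner node. The Steiner depth is therefore at most 3. Edges of the second form are free, and no Steiner edge precedes an edge of the first form. Hence we may take $M=1$ for every $x$.

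Each Steiner node of the new graph has indegree 1 or outdegree 1, so it lies on at most one $Q_j$. Each entry node therefore gives at most three ports, and $N=O(R)$. Theorems 14 and 15 and Lemma 8 now give expected cost $O(R\log R\log k)\cdot OPT_{LP}$.

For the lower bounds, take an instance built by Lemma 16 and declare every node of layer 2 a terminal. Add $R-1$ Steiner nodes, each with a free edge from $r$ and free edges to all of layer 2. The result is quasi-bipartite, and the new terminals are served at no cost.

An old terminal has $R$ internally node-disjoint paths exactly when its in-neighbours can be matched into layer 2. This is the condition used in Lemma 16. So the optimum is unchanged, and the fractional solution carries over. Only $R-1$ nodes were added, so the proofs of Theorems 2 and 3 apply. ◀

## A Proofs of Lemmas 6 and 7

For the edge set $F$ under discussion, write $\rho(S)=|\delta^{in}_F(S)|$. This function is submodular.

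**Proof of Lemma 6.** Let $F$ be a minimal $\ell$-connected set, and let $v$ be a node with an entering edge. By minimality, each edge $e\in F$ with head $v$ enters some set $S_e\subseteq V-\{r\}$ that contains a terminal and has $\rho(S_e)=\ell$.

For every $Z\subseteq V-\{r\}$ we have $\rho(Z\cup S_e)\ge\ell$. Submodularity then gives $\rho(Z\cap S_e)\le\rho(Z)$. By induction, $\rho(\bigcap_eS_e)\le\ell$. Every edge of $F$ with head $v$ enters this intersection. ◀

**Proof of Lemma 7.** Suppose two tight sets share a terminal. Their union and intersection both have $\rho\ge\ell$, so submodularity makes both tight. In particular, a tight set that contains a terminal of a core contains that whole core.

The sets whose union defines $H_C$ all contain $C$, so $H_C$ is tight. None of them contains a terminal of another core, so neither does $H_C$. If distinct halos shared a terminal, their intersection would be tight and would contain a core. That core's terminals would lie in both halos, which is impossible.

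For each terminal of connectivity exactly $\ell$, a maximum flow computation gives the smallest tight set containing it. The cores are the minimal sets among these. Finally, $H_C$ is the largest sink side of a minimum cut in $F$ that separates $\{r\}\cup\{t_{C'}:C'\ne C\}$ from $t_C$. ◀

## B Proof of Lemma 8

**Proof.** Suppose $J$ covers $C$, and let $S$ be tight with $C\subseteq S\subseteq H_C$. The covering path must enter $S$. By $(\ast)$, no backward edge enters $S$, and no forward edge entering $S$ belongs to $F$. So more than $\ell$ edges of $F\cup J$ enter $S$.

Let $\nu$ be the number of cores before a phase, and let $u$ be the number left uncovered. Suppose the phase does not raise $\ell$. Each new core was tight before the phase, so it contains an old core. If it contains exactly one old core $C$, then it lies in $H_C$, and $C$ was uncovered by the previous paragraph.

New cores share no terminals, so each old core lies in at most one of them. There are therefore at most $(\nu+u)/2$ new cores. Count this number as 0 if $\ell$ rises. Its expectation is at most $3\nu/4$.

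There are never more than $k$ cores. So the probability that a given value of $\ell$ lasts for more than $i$ phases is at most $k(3/4)^i$. Each value of $\ell$ thus accounts for $O(\log k)$ phases in expectation. The expected total cost is at most

$$O(\log k)\cdot\sum_{\ell=0}^{R-1}\frac{\beta}{R-\ell}=O(\beta\log R\log k).\qquad◀$$
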